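# Constraints Raise the Worst-Case Complexity of Deterministic Spectral Preconditioning

Claude

*Autonomous unpublished manuscript*

**Abstract.** Under spectral-norm smoothness, spectral descent finds a gradient of nuclear norm at most $\varepsilon$ in $O(\varepsilon^{-2})$ steps, for matrices of any size. We study what happens when a constraint or regularizer is added and accessed through anisotropic backward steps, with arbitrary convex, orthogonally invariant reference functions. Consider $m\times n$ matrices with $m\ge n$, exact gradients, an $L$-smooth and $G$-Lipschitz smooth term, and an initial gap $\Delta$. Set $\kappa=\min\{n,G/\varepsilon\}$. For small $\varepsilon$, we show that $\widetilde O(\kappa L\Delta/\varepsilon^2)$ backward steps suffice to find a subgradient of nuclear norm at most $\varepsilon$. If the nonsmooth term is convex, $\widetilde O(\sqrt\kappa L\Delta/\varepsilon^2)$ suffice. Both bounds are optimal up to logarithms among deterministic methods, provided that $G^2\ge L\Delta$ and that $\kappa$ and $m$ are large enough. In high dimension, the worst-case exponent of $1/\varepsilon$ therefore rises from $2$ to $5/2$ for convex constraints and to $3$ for nonconvex ones. We prove the corresponding results for every Schatten $q$-norm with $q>2$.

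**AMS Subject Classification:** 90C26 · 90C60 · 65K05

## 1 Introduction

A central theoretical argument for spectral gradient methods such as Muon and Scion [1, 2, 3] is that their deterministic rate does not depend on the matrix size. If the loss is $L$-smooth in the spectral norm, $O(L\Delta/\varepsilon^2)$ steps produce a gradient of nuclear norm at most $\varepsilon$. The corresponding guarantee for Euclidean gradient descent is larger by the smaller dimension $n$ of the matrix.

Oikonomidis et al. [4] extended these methods to nonconvex constraints and regularizers. They follow a preconditioned forward step by the backward step
$$x^+\in\operatorname*{arg\,min}_x\ g(x)+\phi(x-y).$$
When the reference function $\phi$ depends only on singular values, this step has a closed form for the Stiefel manifold, the spectral ball and sphere, and rank constraints. Their rates are stated for gap functions that depend on $\phi$, and they note the lack of rates in a standard stationarity measure as a drawback. This leaves a basic question open: can some choice of reference functions preserve the size-independent $\varepsilon^{-2}$ rate under constraints?

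We show that for deterministic methods the worst-case answer is no, and we determine how much of the advantage survives.

**Contributions.** Our results concern exact gradients and the measure $\operatorname{dist}(0,\partial F(x))$ in the dual norm.

- We give a method with $O(1+L\Delta/\varepsilon^2)$ gradient evaluations and $\widetilde O(\kappa)$ backward steps per gradient. For convex $g$, an accelerated version needs $\widetilde O(\sqrt\kappa)$ per gradient (Theorem 3.2).
- We prove lower bounds that match these counts of backward steps up to logarithms (Theorem 4.1). They hold for all deterministic methods when $G^2\ge L\Delta$, for small $\varepsilon$ and large enough $\kappa$ and $m$. The method may choose a new convex, orthogonally invariant reference function at every step.
- In that regime, once $\varepsilon\le G/n$, no such method improves on Euclidean projected gradient by more than a constant factor over general closed sets. Over convex sets, the best possible improvement is $\sqrt n$, up to a logarithm.

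| Nonsmooth term | Steps, up to logarithms | Schatten $q$ | Spectral norm |
|---|---|---|---|
| none (known upper bound) | $L\Delta/\varepsilon^2$ | $\varepsilon^{-2}$ | $\varepsilon^{-2}$ |
| convex | $\sqrt\kappa\,L\Delta/\varepsilon^2$ | $\varepsilon^{-2-\frac{q-2}{2(q-1)}}$ | $\varepsilon^{-5/2}$ |
| nonconvex | $\kappa\,L\Delta/\varepsilon^2$ | $\varepsilon^{-2-\frac{q-2}{q-1}}$ | $\varepsilon^{-3}$ |

*Table 1. Deterministic complexity in the regime of Theorem 4.1, with $\kappa$ from (1). The last two columns take $L=G=\Delta=1$ and large matrices.*

### 1.1 Related work

**Constrained spectral methods.** The scheme of [4] builds on the anisotropic proximal gradient method of Laude and Patrinos [5]. For convex $g$, Kovalev [6] obtains $O(L\Delta/\varepsilon^2)$ iterations in our measure, but each iteration minimizes $g$ plus a linear function over a norm ball. Our lower bound separates that subproblem from the backward step. Najar [7] applies linear minimization oracles to a Euclidean Moreau envelope of a Lipschitz, weakly convex term. The resulting $\varepsilon^{-3}$ stationarity bound involves norm-equivalence constants. The methods of [8, 9] exploit manifold structure, which our oracle does not expose.

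**Lower bounds.** The closest result is due to Hamaguchi, Marumo and Takeda [10], who show that $\Theta(\varepsilon^{-2})$ Euclidean projections are needed in Euclidean geometry. Our nonconvex instance uses their device of a known objective, linear minus a squared norm, on a rotated feasible set. We also use resisting oracles and Krylov arguments [11], and the zero chains of Carmon et al. [12]. Slowing a nonconvex chain with a difference operator is familiar from distributed and affinely constrained optimization [13, 14].

Adil et al. [15] study $\ell_p$ proximal oracles for convex minimization. The lower bounds for Muon in [16, 17] count stochastic gradients in unconstrained problems. We know of no earlier lower bound that covers adaptively chosen spectral reference functions.

### 1.2 Notation

Let $E=\mathbb R^{m\times n}$ with $m\ge n$. We write $\|\cdot\|_q$ for the Schatten $q$-norm, $q'$ for the conjugate exponent, and $|\cdot|$ for the Euclidean or Frobenius norm. A function $\phi$ is orthogonally invariant if $\phi(UXV)=\phi(X)$ for all orthogonal $U,V$. Its conjugate is $\phi^*$ and its Bregman divergence is $D_\phi$. The symbols $\partial$ and $N_C$ denote the limiting subdifferential and normal cone. For a norm $\|\cdot\|$ with dual $\|\cdot\|_*$, $\operatorname{lmo}(\xi)$ is a minimizer of $\langle\xi,\cdot\rangle$ over the unit ball. Constants in $O(\cdot)$ are universal, and $\widetilde O$ hides logarithmic factors.

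## 2 Problem formulation and main algorithm

Fix $q\in(2,\infty]$ and consider
$$\min_{x\in E}\ F(x):=f(x)+g(x).\tag{P}$$

**Assumption 2.1.** The function $g$ is proper and lsc, and $F(x^0)-\inf F\le\Delta$. The function $f$ is differentiable, and for all $x,\bar x\in E$,
$$\|\nabla f(x)-\nabla f(\bar x)\|_{q'}\le L\|x-\bar x\|_q,\qquad\|\nabla f(x)\|_{q'}\le G.$$

For $0<\varepsilon\le G$, a point $x$ is *$\varepsilon$-stationary* if $\partial F(x)$ contains an element of $q'$-norm at most $\varepsilon$. The cost of the nonsmooth term will be governed by
$$\kappa:=\min\Big\{n^{1-2/q},\ (G/\varepsilon)^{\frac{q-2}{q-1}}\Big\},\tag{1}$$
where both exponents equal $1$ for $q=\infty$.

**Definition 2.2.** A *deterministic method* adaptively makes calls of two kinds and then outputs a point.

- A *gradient call* at $x$ returns $f(x)$ and $\nabla f(x)$.
- A *backward step* takes a point $y$ and a proper, lsc, convex, orthogonally invariant function $\phi$. It returns a minimizer of $g+\phi(\cdot-y)$ with finite value, or reports that there is none. Among minimizers it returns one with the least $|x-y|$. Remaining ties are broken arbitrarily.

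Stepsizes are absorbed into $\phi$. The definition covers Euclidean proximal maps and projections in all unitarily invariant norms. It also covers the spectral isotropic and anisotropic methods of [4] with exact gradients, including momentum.

**The reference function.** Rescaling the values and the argument of $F$ preserves $L\Delta/\varepsilon^2$, $G/\varepsilon$ and the class of backward steps. We therefore describe the algorithm for $L=1/4$ and $\varepsilon=243$. Given a gradient $d$, we choose a working norm $\|\cdot\|$, a reference function $\phi$, numbers $\rho,M$ and a quadratic form $Q$ as follows.

(a) If $\kappa=n^{1-2/q}$, take
$$\|\cdot\|=\|\cdot\|_q,\qquad\phi=\tfrac12|\cdot|^2,\qquad\rho=2,\qquad M=\kappa,\qquad Q(z)=|z|^2/M.$$

(b) Otherwise, let $\rho=\min\{q,3+\ln n\}$ and $\nu=\frac{\rho-2}{\rho-1}$, and take
$$\|\cdot\|=\|\cdot\|_\rho,\qquad\phi=\tfrac1\rho\|\cdot\|^\rho,\qquad M=G^\nu,\qquad Q(z)=\frac{\operatorname{tr}\big((\hat d^{\,2})^{\nu/2}\hat z^2\big)}{2M},$$
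where $\hat z=\begin{pmatrix}0&z\\z^\top&0\end{pmatrix}$.

In both cases $1\le M\le243\kappa$.

**The iteration.** At a point $x^k\in\operatorname{dom}g$, compute $d=\nabla f(x^k)$. A *probe* at a displacement $p$ is the forward–backward step
$$\begin{aligned}
y(p)&=x^k+p-\nabla\phi^*(d),\\
x(p)&\in\operatorname*{arg\,min}_x\ g(x)+\phi(x-y(p)),\\
\xi(p)&=d+\nabla\phi(y(p)-x(p)).
\end{aligned}\tag{2}$$
If any probe has $\|\xi(p)\|_*\le40$, the algorithm stops and returns $x(p)$. Otherwise one of the following inner loops produces a displacement $\bar p$, and $x^{k+1}=x(\bar p)$. Both loops use $\eta=1/\lceil768\rho M\rceil$.

*Plain loop.* Starting from $p_0=0$, perform $1/\eta$ steps of
$$p_{j+1}=p_j+\eta\operatorname{lmo}(\xi(p_j)),\tag{3}$$
and let $\bar p$ be the last iterate.

*Accelerated loop, for convex $g$.* Set $\sigma=\sqrt{192\rho\eta}$, $\tau=\eta/\sigma$ and $J=\lceil\tau^{-1}\ln(1/\sigma)\rceil$. Starting from $u_0=v_0=0$, iterate
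$$\begin{aligned}
p_j&=\frac{u_j+\tau v_j}{1+\tau},\qquad\zeta_j=\xi(p_j)+\nabla Q(p_j),\\
v_{j+1}&\in\operatorname*{arg\,min}_{\|v\|\le1}\ \tau\langle\zeta_j,v\rangle+\tau Q(v-p_j)+(1-\tau)Q(v-v_j),\\
u_{j+1}&=(1-\tau)u_j+\tau v_{j+1}+\eta\operatorname{lmo}(\xi(p_j)),
\end{aligned}\tag{4}$$
and let $\bar p=u_J$.

**Remark 2.3.** The probe at $p=0$ is the anisotropic proximal gradient step of [4, 5]. For the Stiefel manifold, the spectral ball and sphere, and rank constraints, the backward step in (2) costs one SVD by [4, Theorem 3.5]. The plain loop is then fully explicit. The update of $v_j$ in (4) is a convex problem that involves neither $f$ nor $g$. It uses no oracle call, but we do not have a closed form for it.

## 3 Upper bounds in the standard stationarity measure

The analysis rests on two estimates for the reference function.

**Lemma 3.1.** *In both cases (a) and (b), $0\le Q\le\|\cdot\|^2$, and for all $b,z\in E$,*
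$$D_\phi(b+z,b)\ge\tfrac14\|z\|^2-1.\tag{5}$$
*If also $\|z\|\le1/(6\rho\sqrt M)$, then*
$$D_\phi(b+z,b)\le3\rho MQ(z)+5\rho\big(1+\|\nabla\phi(b)+d\|_*\big)\|z\|^2.\tag{6}$$

Inequality (5) keeps the backward step in the region where the linear model of $f$ is useful. In (6), the large factor $M$ multiplies only the quadratic form $Q$, which stays fixed during an inner loop. This permits acceleration even for the spectral norm. The estimate is a matrix relative of the local models used in $\ell_p$ regression [18].

**Theorem 3.2.** *Let Assumption 2.1 hold and $0<\varepsilon\le G$. The algorithm returns an $\varepsilon$-stationary point after $O(1+L\Delta/\varepsilon^2)$ gradient calls. The number of backward steps per gradient call is*

1. *$O(\rho\kappa)$ with the plain loop;*
2. *$O(\rho\sqrt\kappa\,\ln(2\kappa))$ with the accelerated loop, if $g$ is convex.*

*Here $\rho\le\min\{q,3+\ln n\}$, and $\rho=2$ when $\kappa=n^{1-2/q}$.*

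The proofs are in Appendix B. They allow any choice of minimizer in (2). When $g$ is an indicator function, they use the bound $G$ only at feasible points.

## 4 Lower bounds for all spectral reference functions

**Theorem 4.1.** *There is a universal constant $c>0$ with the following property. Let $q\in(2,\infty]$, let $R\ge0$ be an integer, and suppose that*
$$G^2\ge L\Delta\ge\frac{\varepsilon^2}{c},\qquad\kappa\ge\frac1c,\qquad m\ge\frac1c\min\Big\{n,\frac{G^2}{\varepsilon^2}\Big\}\Big(R+\frac{\kappa L\Delta}{\varepsilon^2}\Big).$$
*Consider deterministic methods that make at most $R$ gradient calls. To guarantee an $\varepsilon$-stationary output under Assumption 2.1, such a method needs, in the worst case,*

1. *at least $c\,\kappa L\Delta/\varepsilon^2$ backward steps when $g$ ranges over indicators of closed sets;*
2. *at least $c\sqrt\kappa\,L\Delta/\varepsilon^2$ backward steps when $g$ ranges over indicators of closed convex cones.*

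*The first bound holds for a single function $f$, which may be given to the method in advance.*

The proof is in Appendices C–E. The gradient of $f$ has a large part spread evenly over many singular values and a smaller part of rank one. A convex symmetric function cannot penalize one small singular value at a higher rate than each of the many larger ones. A long backward step therefore has little control over the rank-one coordinate, and we design the constraint so that such a step reveals little. A short backward step reveals only a small part of the constraint as well.

**Corollary 4.2.** *Let $q=\infty$ and let the conditions of Theorem 4.1 hold, with $R$ at least the number of gradient calls in Theorem 3.2. Up to factors polylogarithmic in $n$, the optimal worst-case number of backward steps of a deterministic method is*
$$\min\Big\{n,\frac G\varepsilon\Big\}\frac{L\Delta}{\varepsilon^2}\quad\text{for general }g,\qquad\sqrt{\min\Big\{n,\frac G\varepsilon\Big\}}\ \frac{L\Delta}{\varepsilon^2}\quad\text{for convex }g.$$
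*If $\varepsilon\le G/n$, the first expression is exact up to universal constants.*

This follows by combining Theorems 3.2 and 4.1. Euclidean proximal gradient needs $O(nL\Delta/\varepsilon^2)$ steps, because $f$ is $L$-smooth in the Frobenius norm and $\|\cdot\|_1\le\sqrt n\,|\cdot|$. It is therefore optimal for general $g$ in the last case of the corollary.

**Remark 4.3 (Gap functions).** Take $q=\infty$ and $L=G=\Delta=1$. For a deterministic method with $k$ iterations, each using one call of each kind, no size-independent nuclear-norm guarantee can be better than order $k^{-1/3}$. For convex constraints the limit is $k^{-2/5}$. Any conversion of a gap function into a faster nuclear-norm rate must therefore have constants that grow with the matrix size.

**Remark 4.4 (Scope).** The hard sets are not orthogonally invariant, so the theorem does not show that a particular set, such as the Stiefel manifold, is hard. We do not prove lower bounds for randomized methods or tightness when $G^2<L\Delta$. The threshold $G^2\approx L\Delta$ is the natural gradient scale, since without constraints $\|\nabla f\|_{q'}^2\le2L\Delta$ on the initial sublevel set.

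## A Preliminaries and helper results

We use four known results.

**Fact A.1** (Clarkson–McCarthy [19]). For $2\le\rho<\infty$ and matrices $A,B$,
$$\big\|\tfrac{A+B}2\big\|_\rho^\rho+\big\|\tfrac{A-B}2\big\|_\rho^\rho\le\tfrac12\big(\|A\|_\rho^\rho+\|B\|_\rho^\rho\big).$$

**Fact A.2** (Löwner–Heinz and Ando [20, Chapters V and X]). Let $A,B\succeq0$ and $0<t<1$. Then $A\preceq B$ implies $A^t\preceq B^t$. Moreover, $\|(A+B)^t-A^t\|_r\le\|B^t\|_r$ for $r\ge1$.

**Fact A.3** ([21]). If $h\in\mathcal C^2(\mathbb R)$, then $A\mapsto\operatorname{tr}h(A)$ is $\mathcal C^2$ on symmetric matrices. In an eigenbasis of $A$ with eigenvalues $\lambda_i$, its second derivative in direction $Z$ is
$$\sum_{i,j}\frac{h'(\lambda_i)-h'(\lambda_j)}{\lambda_i-\lambda_j}Z_{ij}^2,$$
where the quotient means $h''(\lambda_i)$ if $\lambda_i=\lambda_j$.

**Fact A.4** ([20, Exercise II.2.10]). If a nonnegative vector $x$ is weakly majorized by a nonnegative vector $y$, then $x$ is a convex combination of signed permutations of $y$.

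## B Analysis of the algorithm

In both cases (a) and (b), the working norm satisfies
$$\|\cdot\|_q\le\|\cdot\|,\qquad\|\cdot\|_*\le\|\cdot\|_{q'}\le3\|\cdot\|_*.$$
Indeed, it differs from $\|\cdot\|_q$ only if $\rho=3+\ln n$, and then $n^{1/\rho}<3$. Thus Assumption 2.1 holds in the working norm, and it suffices to find a subgradient with $\|\cdot\|_*\le81$.

### B.1 Proof of Lemma 3.1

Case (a) follows from $\|z\|_q^2\le|z|^2\le n^{1-2/q}\|z\|_q^2$. Consider case (b).

Fact A.1 and convexity give
$$\phi(b+z)\ge2\phi(b+z/2)-\phi(b)+2\phi(z/2)\ge\phi(b)+\langle\nabla\phi(b),z\rangle+2\phi(z/2).$$
Since $\frac2\rho t^\rho\ge t^2-1$ for $t\ge0$, this proves (5).

Put $r=\rho/(\rho-2)$, so that $\nu r=\rho'$. For all matrices $\xi,z$,
$$\|(\hat\xi^2)^{\nu/2}\|_r\,\|\hat z^2\|_{\rho/2}=2\|\xi\|_*^\nu\|z\|^2.\tag{7}$$
Hölder's inequality and $\|d\|_*\le G$ now give $0\le Q\le\|\cdot\|^2$.

We have $\phi(b)=\operatorname{tr}h(\hat b)$ for $h(t)=|t|^\rho/(2\rho)$. The divided differences of $h'$ are at most $\frac{\rho-1}2(|\lambda_i|^{\rho-2}+|\lambda_j|^{\rho-2})$. Write $\xi=\nabla\phi(b)+d$. The singular values of $\nabla\phi(b)$ are those of $b$ raised to the power $\rho-1$, with the same singular vectors. Hence Fact A.3 yields
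$$\nabla^2\phi(b)[z,z]\le\rho\operatorname{tr}\Big(\big((\hat\xi-\hat d)^2\big)^{\nu/2}\hat z^2\Big).$$
Now use $(\hat\xi-\hat d)^2\preceq2(\hat d^{\,2}+\hat\xi^2)$, both parts of Fact A.2, Hölder's inequality and (7). This gives
$$\nabla^2\phi(b)[z,z]\le2\sqrt2\,\rho\big(MQ(z)+\|\xi\|_*^\nu\|z\|^2\big)\le3\rho\big(MQ(z)+(1+\|\xi\|_*)\|z\|^2\big).\tag{8}$$

It remains to control (8) along a segment. For $t\in[0,1]$ set
$$N_t=1+\|\nabla\phi(b+tz)+d\|_*,\qquad H=\max_{t\in[0,1]}\nabla^2\phi(b+tz)[z,z].$$
By (8), the positive semidefinite form $\nabla^2\phi(b+tz)$ has norm at most $3\rho(M+N_t)$. Since $3\rho\|z\|\le1/2$, Grönwall's inequality gives $M+N_t\le2(M+N_0)\le4MN_0$. All these forms therefore have norm at most $\Lambda=12\rho MN_0$.

The Cauchy–Schwarz inequality for these forms gives $N_t\le N_0+\sqrt{\Lambda H}$. Substituting in (8) and applying Young's inequality,
$$H\le3\rho MQ(z)+3\rho N_0\|z\|^2+\tfrac12H+\tfrac92\rho^2\Lambda\|z\|^4.$$
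The last term is at most $\frac32\rho N_0\|z\|^2$, by the bound on $\|z\|$. Since $D_\phi(b+z,b)\le H/2$, inequality (6) follows. ∎

### B.2 Proof of Theorem 3.2

Fix an outer iteration. Let $w=-\nabla\phi^*(d)$ and $D(z)=D_\phi(w+z,w)$. Define the envelope
$$\mathcal E(p)=\min_x\ g(x)-g(x^k)+\langle d,x-x^k\rangle+D(x^k+p-x).$$
Since $\nabla\phi(w)=-d$, the minimized expression differs from $g(x)+\phi(x-y(p))$ by a term independent of $x$. The minimum is attained, because $g\ge\inf F-f$, $f$ is Lipschitz and $\phi$ is superlinear. Thus $x(p)$ is a minimizer, and
$$\mathcal E(0)\le0,\qquad\xi(p)=\nabla D(x^k+p-x(p)),\qquad\xi(p)-d\in\partial g(x(p)).$$

Suppose that the probe at $p$ does not stop the algorithm. Keeping $x(p)$ fixed and using (6), we obtain, for $\|z\|\le1/(6\rho\sqrt M)$,
$$\mathcal E(p+z)\le\mathcal E(p)+\langle\xi(p),z\rangle+3\rho MQ(z)+6\rho\|\xi(p)\|_*\|z\|^2.\tag{9}$$

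We show below that all probes have $\|p\|\le2$, and that a completed inner loop has $\mathcal E(\bar p)\le-3$. These two properties control the outer loop.

**The outer loop.** For a probe at $p$, write $x=x(p)$ and $z=x^k+p-x$.

If the probe stops the algorithm, convexity of $D$ and (5) give $40\|z\|\ge D(z)\ge\frac14\|z\|^2-1$. Hence $\|z\|\le162$ and $\|x-x^k\|\le164$. The subgradient $\xi(p)+\nabla f(x)-d\in\partial F(x)$ then has dual norm at most $40+41=81$.

If the inner loop is completed, smoothness and (5) give, at $p=\bar p$,
$$F(x)-F(x^k)\le\mathcal E(\bar p)-D(z)+\tfrac18\|\bar p-z\|^2\le\mathcal E(\bar p)+1+\tfrac14\|\bar p\|^2\le-1.$$
There are therefore at most $1+\Delta$ outer iterations in the normalized units. This is $O(1+L\Delta/\varepsilon^2)$.

**The plain loop.** Clearly $\|p_j\|\le1$. With $\xi=\xi(p_j)$ and $\|\xi\|_*>40$, inequality (9) gives
$$\mathcal E(p_{j+1})-\mathcal E(p_j)\le-\eta\|\xi\|_*+3\rho M\eta^2+6\rho\eta^2\|\xi\|_*\le-3\eta.$$
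After $1/\eta=O(\rho\kappa)$ steps, $\mathcal E(\bar p)\le-3$.

**The accelerated loop.** The parameters satisfy
$$\sigma\le\frac1{2\sqrt M},\qquad\eta\le\tau,\qquad4\tau\le\frac1{6\rho\sqrt M},\qquad96\rho\tau^2=\frac\eta2,\qquad8\rho M\le\min\{\eta^{-1},\tau^{-2}\}.$$
By induction, $\|u_j\|\le1+\sigma$ and $\|p_j\|\le2$.

For convex $g$ the envelope is convex, and (9) identifies $\xi(p_j)$ as its gradient at $p_j$. Thus $P=\mathcal E+Q$ satisfies
$$P(v)\ge P(p_j)+\langle\zeta_j,v-p_j\rangle+Q(v-p_j)\quad\text{for all }v.\tag{10}$$

Put $\tilde u=(1-\tau)u_j+\tau v_{j+1}$. Then
$$\tilde u-p_j=\tau\big(v_{j+1}-\tau p_j-(1-\tau)v_j\big),\tag{11}$$
so $z=u_{j+1}-p_j$ has norm at most $4\tau$. Also $Q(z)\le2Q(\tilde u-p_j)+2\eta^2$ and $\|\nabla Q(p_j)\|_*\le4$. Applying (9) with $\xi=\xi(p_j)$,
$$\begin{aligned}
P(u_{j+1})&\le P(p_j)+\langle\zeta_j,z\rangle+4\rho MQ(z)+96\rho\tau^2\|\xi\|_*\\
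&\le P(p_j)+\langle\zeta_j,\tilde u-p_j\rangle+\tau^{-2}Q(\tilde u-p_j)-\eta\big(\tfrac12\|\xi\|_*-5\big).
\end{aligned}$$
Define
$$W(v)=\tau\big[P(p_j)+\langle\zeta_j,v-p_j\rangle+Q(v-p_j)\big]+(1-\tau)Q(v-v_j).$$
Using (10) at $u_j$, identity (11), convexity of $Q$ and $\|\xi\|_*>40$, we get
$$P(u_{j+1})\le(1-\tau)P(u_j)+W(v_{j+1})-15\eta.$$
The function $W-Q$ is affine, and $v_{j+1}$ minimizes $W$ over the unit ball. Together with (10), this gives, for every $\|v\|\le1$,
$$W(v_{j+1})+Q(v-v_{j+1})\le W(v)\le\tau P(v)+(1-\tau)Q(v-v_j).$$
Hence $V_j=P(u_j)-P(v)+Q(v-v_j)$ satisfies $V_{j+1}\le(1-\tau)V_j-15\eta$.

Let $r=(1-\tau)^J\le\sigma\le1/2$. Since $V_0\le1-P(v)$,
$$P(u_J)\le(1-r)P(v)+r-15\sigma(1-r)\le(1-r)P(v)-6\sigma.$$
Choose $v=u_J/(1+\sigma)$. Convexity and $P(0)\le0$ give $P(v)\le P(u_J)/(1+\sigma)$, and so
$$\frac{\sigma+r}{1+\sigma}P(u_J)\le-6\sigma.$$
The coefficient lies in $(0,2\sigma]$. Therefore $\mathcal E(u_J)\le P(u_J)\le-3$. Finally, $J=O(\rho\sqrt\kappa\ln(2\kappa))$. ∎

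## C Reduction of spectral backward steps to two distances

Fix integers $k,T\ge1$ and a number $\Gamma$, and set
$$\theta=k^{-1/q},\qquad\delta=\frac{10}{k\theta},\qquad K=\frac\theta\delta=\frac{k^{1-2/q}}{10}.$$
We assume that $K$ exceeds a large universal constant and that
$$\Gamma\ge\max\{1/\delta,\sqrt{8T}\}.\tag{12}$$
In particular $\Gamma\ge1/\delta\ge K$.

The hard instances will be defined on a Euclidean space of points $x=(w,s)$, where $w=(t,u)$ and $t\in\mathbb R$. Each consists of a function $f_0$ and a set
$$C_0=\{(t,u,s):t\ge h(u,s)\},$$
with $h$ continuous and $2$-Lipschitz in $u$.

### C.1 The embedding

Let $\iota(w,s)\in E$ be block diagonal, with $k$ blocks equal to the column vector $\theta w$ and one block equal to the column vector $s$. Pad it with zero rows and columns. Its singular values are $\theta|w|$, repeated $k$ times, and $|s|$, together with zeros. In particular,
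$$|x|/\sqrt2\le\|\iota x\|_q\le|x|.$$

For $X\in E$ with diagonal blocks $X_1,\dots,X_{k+1}$, define
$$\pi X=\Big(\frac1{k\theta}\sum_{i\le k}X_i,\ X_{k+1}\Big).$$
Then $\pi\iota$ is the identity. The map $\iota\pi$ is an average of maps $X\mapsto UXV$ with $U,V$ orthogonal: block sign changes remove the other entries, and block permutations average the first $k$ diagonal blocks. Consequently
$$\phi(\iota\pi X)\le\phi(X)\tag{13}$$
for every convex, orthogonally invariant $\phi$. Applying this to the norm, and testing $\pi^\top\zeta$ against $\iota\zeta$, gives
$$|\zeta|\le\|\pi^\top\zeta\|_{q'}\le\sqrt2\,|\zeta|.$$

Lift an instance by setting $f=f_0\circ\pi$ and $C=\pi^{-1}(C_0)$, with starting point $\iota x^0$. The smoothness and Lipschitz constants grow by a factor of at most $2$, and the initial gap is unchanged. Since $\pi$ is surjective, $N_C(X)=\pi^\top N_{C_0}(\pi X)$. The $q'$-norm residual at $X$ is therefore at least the Euclidean residual
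$$\operatorname{res}(x):=\operatorname{dist}\big(0,\nabla f_0(x)+N_{C_0}(x)\big)$$
at $x=\pi X$. The residual is infinite outside $C_0$.

Consider a backward step at $(Y,\phi)$, and write $\bar x=\pi Y=(\bar w,\bar s)$. Choose $x\in C_0$ to minimize the pair
$$\big(\phi(\iota(x-\bar x)),\ |\iota(x-\bar x)|\big)$$
lexicographically. By (13), applied to $\phi$ and to the Frobenius norm, $Y+\iota(x-\bar x)$ is a valid response. The reduced problem has a finite minimum exactly when the original one does. We call $x$ an *answer to the query $\bar x$*. The minimized pair depends on $x$ only through
$$a=|w-\bar w|,\qquad b=|s-\bar s|.$$
For a competing point, the corresponding distances are denoted by $a',b'$.

### C.2 Two properties of every answer

**Lemma C.1.** *For every reference function in Definition 2.2, an answer $x=(t,u,s)$ has the following properties.*

1. *No point of $C_0$ has $a'\le a$ and $b'\le b$ with one inequality strict.*
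2. *If $0<\gamma\le a/4$ and $(t-\gamma,u,s')\in C_0$, then $b'>b$ and $b'>\min\{\theta a,\ b+2\gamma/\delta\}$.*

*Proof.* Suppose that $(\theta a',\dots,\theta a',b')$ is weakly majorized by $(\theta a,\dots,\theta a,b)$ and has a strictly smaller sum. By Fact A.4, the competitor has no larger value of $\phi$. By strict convexity, it has a strictly smaller Frobenius norm. This contradicts the choice of $x$, and part 1 follows.

By part 1, $w$ is a nearest point to $\bar w$ in the slice of $C_0$ at $s$. This slice contains the rays from $w$ in the directions $(1,0)$ and $(2|u-\bar u|,\bar u-u)$. Hence $|u-\bar u|\le2(t-\bar t)$, and so $t-\bar t\ge a/\sqrt5$. For the competitor in part 2,
$$a'^2=a^2-2\gamma(t-\bar t)+\gamma^2\le a^2-\gamma a/2,$$
so $a'\le a-\gamma/4$. Part 1 now gives $b'>b$.

If $b'\le\min\{\theta a,b+2\gamma/\delta\}$, then
$$k\theta(a-a')\ge\frac{5\gamma}{2\delta}>b'-b.$$
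Every singular value of the competitor is at most $\theta a$, and their sum is strictly less than $k\theta a+b$. This is the weak majorization excluded above. ∎

### C.3 The resisting oracle

We hide an instance by orthogonal transformations of its $u$-space and, in Appendix E, of its $s$-space. Each rotated space receives *spare coordinates*, more than twice as many as there are queries. The output counts as a final query. The starting point will have $u=0$ and $s=0$.

Let $\mathcal U$ be the span of the $u$-parts of all earlier queries and answers, including gradients, in the coordinates of the instance. When a new query arrives, change the rotation on $\mathcal U^\perp$ so that the component of its $u$-part orthogonal to $\mathcal U$ lies in the spare coordinates. A suitable direction exists because the number of spare coordinates exceeds $\dim\mathcal U$. Treat the $s$-part in the same way when that space is rotated.

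The change fixes all earlier queries and answers and preserves the distances $a,b$. Thus all earlier responses remain valid. We may consequently assume:

> **(S)** Apart from spare coordinates, the $u$-part of each query lies in the span of the $u$-parts of earlier queries and answers. In Appendix E, the same holds for the $s$-part.

### C.4 Proof of Theorem 4.1

Appendices D and E construct instances with the following properties. After lifting, their smoothness constant, Lipschitz constant and initial gap are at most $c_1$, $c_1\Gamma$ and $c_1T$, for a universal $c_1\ge1$. Reaching $\operatorname{res}\le1/50$ requires $\Omega(TK)$ backward steps in the nonconvex case and $\Omega(T\sqrt K)$ in the convex case. The reduced dimension is $O(R+TK)$.

Choose
$$\Gamma=\frac G{50c_1\varepsilon},\qquad T=\Big\lfloor\frac{L\Delta}{8(50c_1\varepsilon)^2}\Big\rfloor,\qquad k=\min\{n-1,\lfloor\Gamma^{q'}\rfloor\}.$$
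For small enough $c$, we have $T\ge1$. The hypothesis $G^2\ge L\Delta$ gives $8T\le\Gamma^2$, and $k\theta=k^{1/q'}\le\Gamma$ gives $\Gamma\delta\ge10$. Thus (12) holds.

Since $q'(1-2/q)=\frac{q-2}{q-1}$, the number $K$ is within universal constant factors of $\kappa$. It is therefore large enough when $c$ is small. The embedding needs $k+1\le n$ columns and $O(k(R+TK))$ rows. These rows are available because $k\le\min\{n,G^2/\varepsilon^2\}$.

Finally, put $\lambda=50c_1\varepsilon/L$. Replace $f$ by $50\varepsilon\lambda f(\cdot/\lambda)$, and multiply $C$ and the starting point by $\lambda$. The resulting instance satisfies Assumption 2.1, and residual $1/50$ becomes residual $\varepsilon$. ∎

## D The nonconvex instance

Write $H_r(z)=|z|^2/2$ for $|z|\le r$, and $H_r(z)=r|z|-r^2/2$ otherwise.

Let $N=\lfloor K/150\rfloor$ and $I=T(N+1)$. Define lengths $\ell_1,\dots,\ell_I$ by repeating $T$ times a round consisting of $N$ lengths $1/N$ followed by one length $1$. Let $\mathcal P$ be the polygonal path in $u$-space with successive vertices $\sum_{i\le j}\ell_ie_i$, for $0\le j\le I$. Coordinates beyond $I$ are spare.

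For $p\in\mathcal P$, put
$$S(p)=\sum_ip_i,\qquad\mu=\frac{1+1/N}4,\qquad\omega(p)=\tfrac12|p|^2-\mu S(p)-3.$$
Both $\frac12|p|^2$ and $\mu S(p)$ increase by $2\mu\le1$ in each round. Hence $-4\le\omega\le-2$ and $|p|^2\le2T\le\Gamma^2/4$.

With $s\in\mathbb R$, define
$$\begin{aligned}
f_0(t,u,s)&=\Gamma t-H_{\Gamma/2}(u)+H_{2\Gamma\delta}(s),\\
h(u,s)&=\min\Big\{\operatorname{dist}(u,\mathcal P)-\delta(|s|-2\Gamma\delta)_+,\ \ \min_{p\in\mathcal P}\big[\omega(p)/\Gamma+2|u-p|\big]\Big\}.
\end{aligned}$$
The starting point $x^0=(-3/\Gamma,0,0)$ is feasible.

The function $f_0$ is $1$-smooth and $4\Gamma$-Lipschitz. It is invariant under rotations of $u$, so it may be disclosed to the method. For every $p\in\mathcal P$,
$$H_{\Gamma/2}(u)\le T+\tfrac\Gamma2|u-p|,\qquad H_{2\Gamma\delta}(s)\ge\Gamma\delta(|s|-2\Gamma\delta)_+.$$
It follows that $f_0\ge-T-4$ on $C_0$. The initial gap is thus at most $T+1$.

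**Lemma D.1.** *If $u_I<1/2$, then $\operatorname{res}(x)\ge1/6$.*

*Proof.* At every such $x\in C_0$, we exhibit a nonzero tangent direction $v$ with $\langle\nabla f_0(x),v\rangle\le-|v|/6$. This proves the bound for regular normals. It passes to limiting normals because the condition $u_I<1/2$ is open.

If $t>h(u,s)$, take $v=(-1,0,0)$. Otherwise, let branch $j\in\{1,2\}$ of $h$ be active, with minimizing path point $p$.

- If $u\ne p$, take $v=(-j,\frac{p-u}{|p-u|},0)$. The derivative is at most $-\Gamma/2$, and $|v|\le\sqrt5$.
- If $u=p$ and $j=1$, then $h(u,s)\le\omega(p)/\Gamma<0$ forces $|s|>2\Gamma\delta$. Take $v=(\delta,0,-\operatorname{sign}s)$. The derivative is $-\Gamma\delta\le-1$, and $|v|\le\sqrt2$.
- If $u=p$ and $j=2$, move forward along the feasible curve $p\mapsto(\omega(p)/\Gamma,p,s)$. Its tangent is $v=((p_i-\mu)/\Gamma,e_i,0)$ for some $i$. The derivative is $-\mu\le-1/4$, and $|v|\le\sqrt2$. ∎

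**Lemma D.2.** *If a query has $\bar u_i=0$ for $j<i\le I$, then every answer has $u_i=0$ for $j+1<i\le I$.*

*Proof.* Let $u^{(l)}$ denote $u$ with coordinates $l+1,\dots,I$ set to zero. This operation is nonexpansive and maps $\mathcal P$ into itself. We may assume $j+2\le I$.

Suppose that the first branch of $h$ is active at the answer, or that the second is active with $p_{j+2}=0$. Then $(t,u^{(j+1)},s)$ is feasible, and Lemma C.1(1) forces $u=u^{(j+1)}$.

It remains to exclude that the second branch is active with $p_{j+2}>0$. In that case
$$\omega(p)/\Gamma+2|u-p|=h(u,s)\le\min\{t,|u-p|\},$$
which gives
$$|u-p|\le4/\Gamma,\qquad|u-p|\le t+4/\Gamma.\tag{14}$$

*Long steps.* Suppose that $\theta a>24\Gamma\delta$. Choose $s'$ at distance $b'=\max\{b,\theta a/2\}$ from $\bar s$, in the direction away from zero. Then $|s'|\ge\theta a/2$. By the first branch of $h$, (14) and $\Gamma\delta\ge1$,
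$$h(u,s')\le t+\frac4\Gamma+2\Gamma\delta^2-\frac{\delta\theta a}2\le t-\gamma,\qquad\gamma:=\frac{\delta\theta a}4.$$
The first conclusion of Lemma C.1(2) gives $b'>b$. Thus $b'=\theta a/2=2\gamma/\delta$, which contradicts its second conclusion.

*Short steps.* Now suppose that $a\le24\Gamma/K$. Put $p'=p^{(j)}$, $u'=u^{(j)}$ and $\ell=S(p)-S(p')$.

The vector $p-p'$ consists of at least one complete link and at most one partial link. Thus $\ell\ge1/N$ and $|p-p'|\ge1/N\ge8/\Gamma$. A complete link satisfies $\ell_i^2\ge\ell_i/N$, while every real $r$ satisfies $r^2\ge r/N-1/(4N^2)$. Hence $|p-p'|^2\ge3\ell/(4N)$. By (14),
$$|u-u'|^2\ge\tfrac14|p-p'|^2\ge\frac{3\ell}{16N}.$$

Let $\gamma=\min\{\ell/2,2\}/\Gamma$. Since $\omega(p')-\omega(p)\le\Gamma\gamma$, the point $(t+\gamma,u',s)$ is feasible. It has $b'=b$ and
$$a'^2-a^2\le\gamma(2a+\gamma)-|u-u'|^2\le\ell\Big(\frac{24}K+\frac1{\Gamma^2}-\frac3{16N}\Big)\le\frac\ell N\Big(\frac16-\frac3{16}\Big)<0.$$
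This contradicts Lemma C.1(1). ∎

The $u$-part of a gradient is parallel to that of its query. By (S) and Lemma D.2, a method with fewer than $I\ge TK/150$ backward steps therefore outputs a point with $u_I=0$. By Lemma D.1, its residual is at least $1/6$. This is the nonconvex bound used in Appendix C.4.

## E The convex instance

### E.1 Construction and stationary points

Now let $N=\lfloor\sqrt K/10\rfloor$ and $J=\lfloor(N-2)/3\rfloor$. Apart from spare coordinates, on which the instance does not depend, the variables are
$$u=(u^1,\dots,u^T)\in(\mathbb R^{3N})^T,\qquad s=(s_0,z)\in\mathbb R\times(\mathbb R^{3N-1})^T.$$

Define $B:\mathbb R^{3N}\to\mathbb R^{3N-1}$ by $(Bv)_l=2N(v_l-v_{l+1})$, and let it act blockwise on $u$. It is surjective. Its singular values lie between $4N\sin\frac\pi{6N}\ge1$ and $4N$. Its kernel is spanned by $e=\mathbf 1/\sqrt{3N}$.

Let $v_{\rm in}$ equal $\sqrt{3/N}$ on the first $N$ coordinates and zero elsewhere. Then $\langle v_{\rm in},e\rangle=1$ and $|v_{\rm in}|=\sqrt3$. The adversary will choose vectors $o_1,\dots,o_T$ satisfying
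$$\langle o_i,e\rangle=1,\qquad|o_i|\le4.\tag{15}$$
Put $\alpha_i=\langle v_{\rm in},u^i\rangle$, $\beta_i=\langle o_i,u^i\rangle$ and $\beta_0=2$.

Fix a smooth nondecreasing function $\Psi$ that equals $0$ on $(-\infty,1]$ and $1$ on $[2,\infty)$. Let $\Lambda=\frac\pi2+\arctan$. Following the gating construction of [12], set
$$U(u)=\sum_{i=1}^T\big[\Psi(-\beta_{i-1})\Lambda(-\alpha_i)-\Psi(\beta_{i-1})\Lambda(\alpha_i)\big].$$
Regard the sum as a function of the $\alpha_i$ and $\beta_i$, with partial derivatives $U_{\alpha_i}$ and $U_{\beta_i}$. All of these are nonpositive. Moreover,
$$|\beta_{i-1}|\ge2\ \text{ and }\ |\alpha_i|\le3\quad\Longrightarrow\quad U_{\alpha_i}\le-\tfrac1{10}.\tag{16}$$

The instance is
$$f_0=t/\delta-s_0+H_1(z)+U(u),\qquad h(u,s)=\delta\big(s_0+|z-Bu|\big),\qquad x^0=0.$$
The set $C_0$ is a closed convex cone, and $h$ is $2$-Lipschitz in $u$ because $4N\delta\le2$. Each summand of $U$ has bounded first and second derivatives and involves at most two adjacent blocks. Thus $f_0$ is $O(1)$-smooth, and $|\nabla f_0|=O(1/\delta+\sqrt T)=O(\Gamma)$. On $C_0$ we have $f_0\ge U\ge-\pi T$, so the initial gap is $O(T)$.

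In the coordinates $(t,u,s_0,z)$, every normal vector to $C_0$ has the form
$$\mu\,(-1/\delta,\ -B^\top\zeta,\ 1,\ \zeta),\qquad\mu\ge0,\quad\zeta\in\partial|\cdot|(z-Bu).\tag{17}$$

**Lemma E.1.** *If $\beta_T=0$, then $\operatorname{res}(x)>1/50$.*

*Proof.* Suppose that a vector (17) gives a residual of at most $\epsilon_0=1/50$. The $s_0$-component gives $\mu\ge1-\epsilon_0$.

The inner product of the $u^i$-component with $e$ is $U_{\alpha_i}+U_{\beta_i}$. These two terms have the same sign, so
$$\sum_i\big(|U_{\alpha_i}|+|U_{\beta_i}|\big)^2\le\epsilon_0^2.\tag{18}$$
It follows that $|\nabla U|\le4\epsilon_0$, and then $\mu|\zeta|\le\mu|B^\top\zeta|\le5\epsilon_0$. In particular $|\zeta|<1$, which forces $z=Bu$.

The $z$-component gives $|\nabla H_1(z)|\le6\epsilon_0$, so $|Bu|=|z|\le6\epsilon_0$. Each $u^i$ is therefore within $6\epsilon_0$ of a multiple of $e$. By (15),
$$|\alpha_i-\beta_i|\le(\sqrt3+4)\,6\epsilon_0<1.$$
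Take the first $i\ge1$ with $|\beta_i|<2$. Then (16) applies and contradicts (18). ∎

### E.2 Backward steps are short-range resolvents

**Lemma E.2.** *Every answer satisfies*
$$u=\bar u+\mu_1B^\top\zeta,\qquad z=\bar z-\mu_2\zeta,$$
*where $\mu_1,\mu_2\ge0$ and $\zeta$ is a scalar multiple of $(\mathrm{Id}+\lambda BB^\top)^{-1}(\bar z-B\bar u)$, for some $0\le\lambda\le1/(64N^2)$.*

*Proof.* We first show that $b\ge\theta a$. Otherwise, decrease $t$ by a small $\gamma>0$ and $s_0$ by $\gamma/\delta$. The new point is feasible and has $b'\le b+\gamma/\delta\le\theta a$. This contradicts Lemma C.1(2).

If $b=0$, the answer is the query itself, and we take $\zeta=0$ and $\lambda=0$. Assume now that $b>0$. We claim that
$$w-\bar w=\mu_1(1/\delta,B^\top\zeta),\qquad\bar s-s=\mu_2(1,\zeta)\tag{19}$$
for some $\mu_1\ge0$, $\mu_2>0$ and $\zeta\in\partial|\cdot|(z-Bu)$.

If $a=0$, Lemma C.1(1) says that $s$ is the projection of $\bar s$ onto the slice of $C_0$ at $w$. This gives (19) with $\mu_1=0$.

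If $a>0$, the same lemma says that $x$ minimizes $|w-\bar w|^2$ over $C_0\cap\{|s-\bar s|\le b\}$. Slater's condition holds, so $(\bar w-w,\vartheta(\bar s-s))$ has the form (17) for some $\vartheta\ge0$. Since $a>0$, we have $\mu>0$. The $s_0$-component then gives $\vartheta>0$, and (19) follows.

From (19),
$$K\mu_1=\theta\mu_1/\delta\le\theta a\le b\le\sqrt2\,\mu_2.$$
With $\mu_3=|z-Bu|$ we have $z-Bu=\mu_3\zeta$. Hence
$$\bar z-B\bar u=\big((\mu_2+\mu_3)\mathrm{Id}+\mu_1BB^\top\big)\zeta.$$
Take $\lambda=\mu_1/(\mu_2+\mu_3)\le\sqrt2/K\le1/(64N^2)$. ∎

Let $\mathcal V_l$ be the space of vectors supported on the first $l$ coordinates. Given $\lambda_1,\dots,\lambda_J\in[0,1/(64N^2)]$, define
$$\Pi_j(y)=\prod_{l\le j}(1+\lambda_ly),\qquad\mathcal K_j=\Pi_j(B^\top B)^{-1}\mathcal V_{N+j},\qquad\mathcal K_j'=\Pi_j(BB^\top)^{-1}\mathcal V_{N+j}.$$
Both sequences of spaces are increasing, because $B^\top B$ and $BB^\top$ are tridiagonal. Since $B$ is bidiagonal, we also have
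$$\begin{gathered}
B\mathcal K_j\subseteq\mathcal K_j',\qquad(\mathrm{Id}+\lambda_{j+1}BB^\top)^{-1}\mathcal K_j'\subseteq\mathcal K_{j+1}',\\
B^\top(\mathrm{Id}+\lambda_{j+1}BB^\top)^{-1}\mathcal K_j'\subseteq\mathcal K_{j+1}.
\end{gathered}\tag{20}$$

**Lemma E.3.** *There is a vector $o\perp\mathcal K_J$ satisfying (15).*

*Proof.* Put $A=B^\top B$, whose operator norm is at most $16N^2$. Expand $1/\Pi_J(y)=\sum_l\gamma_ly^l$. Then
$$\sum_l|\gamma_l|(32N^2)^l\le\prod_{j\le J}(1-32N^2\lambda_j)^{-1}\le2^J.$$

Let $v\in\mathcal K_J$ and $r=\Pi_J(A)v\in\mathcal V_{N+J}$, so that $|r|\le2^J|v|$. For $l\le N-J$, the vector $A^lr$ vanishes on the last $N$ coordinates. The restriction of $v=\sum_l\gamma_lA^lr$ to those coordinates therefore has norm at most
$$2^{-(N-J)}\,2^J\,|r|\le2^{3J-N}|v|\le|v|/4.$$

Let $o'$ be the unit vector that is constant and positive on the last $N$ coordinates and zero elsewhere. Its projection onto $\mathcal K_J$ has norm at most $1/4$. Its component $o''$ orthogonal to $\mathcal K_J$ thus satisfies $|o''|\le1$ and $\langle o'',e\rangle\ge1/\sqrt3-1/4>1/4$. Take $o=o''/\langle o'',e\rangle$. ∎

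### E.3 The adversary

Divide the run into $T$ phases, each ending after $J$ backward steps. The vector $o_i$ is chosen at the end of phase $i$. After $j$ backward steps of that phase, we maintain the following invariant for all queries and answers so far:

> The blocks $u^i$ and $z^i$ lie in $\mathcal K_j$ and $\mathcal K_j'$, respectively, and all later blocks vanish.

Here the spaces are built from the parameters $\lambda$ that Lemma E.2 supplies during phase $i$. If a backward step has no solution, we record $\lambda=0$.

At the start of the phase, block $i$ vanishes in the whole history, so the invariant holds. New queries preserve it by (S). Backward steps do not depend on the vectors $o_l$, and they preserve the invariant by Lemma E.2 and (20).

We answer gradient calls in phase $i$ using $\beta_i=\dots=\beta_T=0$. Since $\Psi$ vanishes near zero, block $i$ of $\nabla U$ is then a multiple of $v_{\rm in}\in\mathcal K_0$, and its later blocks vanish. Also, $\nabla H_1(z)$ is parallel to $z$. These answers therefore preserve the invariant, and they depend only on $o_1,\dots,o_{i-1}$.

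At the end of the phase, choose $o_i\perp\mathcal K_J$ by Lemma E.3. Every query made so far then has $\beta_i=0$. All reported values and gradients are consequently correct for the final instance. If the method stops early, complete the remaining phases with $\lambda=0$.

A method with fewer than $TJ$ backward steps produces its output before phase $T$ ends. That output has $\beta_T=0$, so its residual exceeds $1/50$ by Lemma E.1. Since $TJ=\Omega(T\sqrt K)$, this is the convex bound used in Appendix C.4, and the proof of Theorem 4.1 is complete. ∎
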